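# An exponential gap between labeled and unlabeled data in learning particle interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei and Lu showed that the potentials of an interacting particle system can be learned from unlabeled snapshots, and asked how the minimax rates compare with those for labeled data. We show that the two can be exponentially far apart in the number of particles. We consider $M$ ensembles of $N$ diffusing particles on the $d$-dimensional torus, with i.i.d. initial positions and an interaction potential in a Sobolev ball of order $s>d/2+2$. For a fixed observation interval and every initial distribution, any estimator of the interaction force from unlabeled data has worst-case $L^2$ error at least of order
$$\min\{(\log N)^{-(s-1)/2},\,M^{-(s-1)/(2s+d)}\}.$$
For a small Sobolev ball and $N\ge M$, this rate is attained with a suitably designed initial distribution. Under the same conditions, labeled data give a rate polynomial in $N$, whose optimal value for $d\le3$ is $(MN)^{-(s-1)/(2s+2+d)}$. The lower bound combines Gromov's waist inequality with a stability estimate for unpaired samples that is uniform in their size.

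## 1 Introduction

Many particle systems are observed through snapshots in which the particles cannot be told apart. Tracking them is costly, so it is important to know when the labels carry information that the snapshots lack.

We study this question for the system
$$dX_t^i=-\frac1N\sum_{j\ne i}\nabla\Phi(X_t^i-X_t^j)\,dt+\sqrt2\,dW_t^i,\qquad i=1,\dots,N,\quad t\in[0,T],\tag{1.1}$$
on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. The initial positions are i.i.d. with a known law $\rho_0$. We observe $M$ independent ensembles at the times $t_\ell=\ell\Delta t$, $0\le\ell\le L$, where $\Delta t=T/L$. The *labeled data* are the positions $X_{t_\ell}^{i,m}$. The *unlabeled data* are the empirical measures $N^{-1}\sum_i\delta_{X_{t_\ell}^{i,m}}$.

This is the periodic version of the model of Wei and Lu [1], with zero external potential and with time rescaled to normalize the noise. Their self-test estimator needs no labels. For a fixed finite basis, its error is $O(\Delta t+M^{-1/2})$, or $O(\Delta t^2+M^{-1/2})$ with the trapezoidal rule, and the constants depend on the basis and on $N$. They leave open the minimax rates for unlabeled data and their comparison with labeled data.

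We address this question for large systems. We find that, at a fixed observation interval, additional particles are almost useless without labels. With one ensemble, reaching worst-case error $\delta$ requires $\exp(c\delta^{-2/(s-1)})$ unlabeled particles as $\delta\to0$, whatever $\rho_0$ is. For weak interactions and a suitable $\rho_0$, polynomially many labeled particles suffice.

**Contributions.**

- We prove a lower bound for all estimators based on unlabeled data (Theorem 4.1). It holds for the exact finite-particle model and every $\rho_0$, and it is explicit in $M$, $N$ and $\Delta t$.
- For weak interactions and $N\ge M$, we obtain polynomial rates from two labeled snapshots when $\rho_0$ is bounded below and its Fourier coefficients follow a suitable power law (Theorem 4.3).
- For weak interactions, $N\ge M$ and fixed $\Delta t$, we determine the minimax rates under the best choice of $\rho_0$. We do this in every dimension without labels, and for $d\le3$ with labels (Theorem 4.4).

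### 1.1 Related work

**Minimax rates for interactions.** Wang, Seroussi and Lu [2] determine the rate in $M$ for radial kernels, from labeled regression data with fixed $N$. Della Maestra and Hoffmann [3] treat continuous trajectories as $N\to\infty$. For samples from an invariant density, logarithmic lower bounds appear in [4], and polynomial rates under a suitable confinement in [5]. In those models the sampled density is fixed by the potentials. Our lower bound allows any preparation $\rho_0$ and includes all dependence between snapshots.

The closest analytic work is by Nickl, Pavliotis and Ray [6]. They obtain polynomial rates from noisy values of the mean-field density at times spread over $[0,T]$, provided the initial density is not too smooth. We borrow their idea of a rough initial condition. We show that on a fixed time grid a polynomial rate in $N$ survives with labels and is lost without them.

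**Snapshots versus trajectories.** Yi, Balakrishnan and Mena [7] compare independent snapshots with trajectories for estimating a deterministic velocity field. Both of their minimax rates are polynomial in the numbers of particles and of observation times. In our comparison, the two experiments observe the same positions of the same interacting particles.

**Unpaired samples and instability.** Bai and Hsing [8] computed the second moment of the likelihood ratio between an unpaired sample and a product law; see also [9, 10]. We need to compare two dependent laws, and do so by combining their computation with Barvinok's zero-free region for permanents [11]. Finding distant parameters with nearly equal data follows Mandache's approach to instability [12]. We replace his pigeonhole step by the waist inequality [13, 14], which avoids a logarithmic loss. The use of Girsanov's theorem with degenerate U-statistics goes back to fluctuation theory for particle systems [15].

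Section 2 sets up the problem, Section 3 defines the estimators, and Section 4 states the error bounds. Section 5 concludes, and the appendices contain the proofs.

## 2 The labeled and unlabeled problems

### 2.1 Formulation

Write $\tau=\Delta t$. Let $dx$ be the uniform probability measure on $\mathbb T^d$. For a function or measure $f$, write $f_k=\int e^{-ik\cdot x}f(dx)$, and set $\langle k\rangle=\max(1,|k|)$.

Fix $s>d/2+2$ and $R>0$, and let
$$\mathcal F=\Big\{\Phi\text{ real and even}:\ \Phi_0=0,\ \sum_k|k|^{2s}|\Phi_k|^2\le R^2\Big\}.$$
The minimax error for unlabeled data is
$$\mathrm{Err}_{\rm unl}(\rho_0)=\inf_{\widehat\Phi}\sup_{\Phi\in\mathcal F}\mathbb E\|\nabla\widehat\Phi-\nabla\Phi\|_{L^2(dx)},$$
and $\mathrm{Err}_{\rm lab}(\rho_0)$ is defined in the same way for labeled data. An infimum over $\rho_0$ ranges over all probability measures, so the design may depend on $M,N,L$. Throughout, $N\ge2$. Unless stated otherwise, constants $c,C>0$ depend only on $d,s,R,T$.

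### 2.2 Why labels matter

The following heuristic guides the proofs. In a large system, frequency $k$ of the mean force is $-ik\Phi_k\rho_k(t)$, and $\rho_k(t)\approx e^{-|k|^2t}\rho_k(0)$. A high frequency of $\Phi$ therefore acts only during an initial period of length $|k|^{-2}$. It displaces each particle by an amount that oscillates with the particle's initial position.

With labels, this displacement remains visible at any later time, by regressing the final position on the initial one. Without labels, it is averaged over initial positions, and diffusion damps the result by $e^{-|k|^2\tau}$. The signal falls below the sampling noise once $|k|\gtrsim\sqrt{(\log N)/\tau}$.

A proof must also deal with two other sources of information. The nonlinearity transfers high frequencies to low ones, and the fluctuations of successive snapshots are correlated.

## 3 Estimators

### 3.1 Unlabeled data

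Let $z_k^m(t)=N^{-1}\sum_ie^{-ik\cdot X_t^{i,m}}$. Both estimators below set $\widehat\Phi_k=0$ unless $0<|k|\le K$.

**Relaxation estimator.** Take $\rho_0=(1-\eta)dx+\eta\delta_0$ with $\eta=N^{-1/4}$, and $K^2=(\log N)/(16\tau)$. Set
$$\widehat\Phi_k=\arg\min_{|\varphi|\le1/2}\big|z_k^1(\tau)-\eta e^{-|k|^2(1+\varphi)\tau}\big|.$$

**Fluctuation estimator.** Take $\rho_0=dx$ and $K=M^{1/(2s+d)}$. Set
$$\widehat\Phi_k=\arg\min_{|\varphi|\le1/2}\Big|\frac NM\sum_m|z_k^m(T)|^2-G_k(\varphi)\Big|,\qquad G_k(\varphi)=e^{-2|k|^2T(1+\varphi)}+\int_0^{2|k|^2T}e^{-u(1+\varphi)}du.$$

### 3.2 Labeled data

Let $\bar X$ be the mean-field particle:
$$d\bar X_t=-\nabla\Phi*\mathrm{Law}(\bar X_t)(\bar X_t)\,dt+\sqrt2\,dW_t,\qquad \bar X_0\sim\rho_0.$$
For each coordinate vector $q$, put $v_q^\Phi(x)=\mathbb E[e^{iq\cdot\bar X_T}\mid\bar X_0=x]$. Suppose that $w=dx/d\rho_0$ exists and is bounded. Let $\widehat v_q$ have Fourier coefficients
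$$\frac1{MN}\sum_{m,i}w(X_0^{i,m})\,e^{-ik\cdot X_0^{i,m}}e^{iq\cdot X_T^{i,m}}\qquad(|k|\le K),$$
and zero coefficients for $|k|>K$. The labeled estimator minimizes $\sum_q\|\widehat v_q-v_q^\Phi\|_{H^{\alpha+2}}^2$ over $\mathcal F$. Here $\alpha$ is the exponent in Assumption 4.2, and $K=(MN)^{1/(2s+2\alpha+2+d)}$.

## 4 Minimax error bounds

**Theorem 4.1 (Lower bound without labels).** *Let $\Lambda=\log(MNL)$ and*
$$K_*=\max\Big\{\min(\Lambda,L)\sqrt{\Lambda L},\ (ML^d)^{1/(2s+d)}\Big\}.$$
*For all $M,L\ge1$, $N\ge2$ and every probability measure $\rho_0$,*
$$\mathrm{Err}_{\rm unl}(\rho_0)\ge cK_*^{-(s-1)}.$$

The bound applies to self-test regression, to its neural network version, and to any method that first recovers labels. It remains valid if an external potential is also unknown and ranges over a class containing zero.

For labeled data we use the following condition.

**Assumption 4.2.** There are $c_\rho>0$ and $\alpha\ge0$, with $\alpha>d/2-2$, such that $\rho_0\ge c_\rho\,dx$ and
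$$c_\rho|k|^{-\alpha}\le|(\rho_0)_k|\le c_\rho^{-1}|k|^{-\alpha}\qquad(k\ne0).$$

For $d\le3$, the law $\frac12(dx+\delta_0)$ satisfies this with $\alpha=0$. In every dimension, the density $1+c\sum_{k\ne0}|k|^{-\alpha}e^{ik\cdot x}$ satisfies it for $\alpha>d$ and small $c$. Such densities can have any prescribed finite smoothness.

**Theorem 4.3 (Polynomial rate with labels).** *Under Assumption 4.2, there are $R_0,C>0$, depending only on $d,s,T,\alpha,c_\rho$, such that for $R\le R_0$, $N\ge M$ and every $L$,*
$$\mathrm{Err}_{\rm lab}(\rho_0)\le C(MN)^{-\frac{s-1}{2s+2\alpha+2+d}}.$$

**Theorem 4.4 (Exact rates).** *There is $R_0=R_0(d,s,T)>0$ such that, for $R\le R_0$ and $N\ge M$,*
$$\inf_{\rho_0}\mathrm{Err}_{\rm unl}(\rho_0)\asymp\min\Big\{(\log N)^{-\frac{s-1}2},\ M^{-\frac{s-1}{2s+d}}\Big\},\tag{4.1}$$
*and, if $d\le3$,*
$$\inf_{\rho_0}\mathrm{Err}_{\rm lab}(\rho_0)\asymp(MN)^{-\frac{s-1}{2s+2+d}}.\tag{4.2}$$
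*The implied constants may also depend on $L$.*

When $\Delta t$ varies, the unlabeled error has a floor that no choice of quadrature or loss can remove.

**Corollary 4.5 (Time-step floor).** *Let $R\le R_0$ as in Theorem 4.4, $M=1$ and $L\le N^{1/(8s+4d+8)}$. With constants independent of $N$ and $L$,*
$$c\Big(\frac{\Delta t}{\log^3N}\Big)^{\frac{s-1}2}\le\inf_{\rho_0}\mathrm{Err}_{\rm unl}(\rho_0)\le C\Big(\frac{\Delta t}{\log N}\Big)^{\frac{s-1}2}.$$

The lower bounds are proved in Appendix A and the upper bounds in Appendix B. The proof of Theorem 4.1 has three steps.

1. For high-frequency potentials, the snapshots are close in law to those of independent particles.
2. We divide the torus into small cells. The waist inequality gives exponentially many potentials under which the particles from each cell have almost the same distribution at time $\tau$.
3. Once these marginals agree, the unpaired data from a cell carry little information, however many particles the cell contains.

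## 5 Conclusion

At a fixed observation interval, discarding labels can reduce the rate for learning the interaction force from polynomial to logarithmic in $N$. No estimator and no i.i.d. initial distribution avoids the logarithmic bound. A polynomial worst-case rate from unlabeled data therefore requires more ensembles or a shorter observation interval.

**Limitations.** We work on the torus with i.i.d. initial positions. The upper bounds require small $R$ and $N\ge M$, and the labeled rate is shown to be optimal only for $d\le3$. The two sides of Corollary 4.5 differ by a logarithmic factor. Our bounds are nonparametric, and they do not assert that the discretization bias in [1] is unavoidable for a fixed finite basis.

## Appendix A. Proofs of the lower bounds

Put $\Lambda_*=\min(\Lambda,L)$ and $\gamma=(MNL)^{-20}$. Note that $\Lambda_*\ge\log2$. In Sections A.1–A.3, $K$ is an integer and
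$$K^2\tau\ge C_1\Lambda,\qquad \varepsilon=c_0K^{-s},\tag{A.1}$$
where $C_1$ is large and $c_0$ is small. The generic constants do not depend on $C_1$ or $c_0$.

### A.1 High-frequency potentials and a reference particle

Consider the Fejér kernel
$$F(x)=\prod_{l=1}^d\frac1K\sum_{|k|<K}\Big(1-\frac{|k|}K\Big)e^{ikx_l}.$$
It is nonnegative, and its translates by $x_j=2\pi j/K$, $j\in(\mathbb Z/K\mathbb Z)^d$, sum to one. For $\theta_j=\theta_{-j}\in[-1,1]$, define
$$\Phi^\theta(x)=\varepsilon\cos(2Kx_1)\sum_j\theta_jF(x-x_j).$$
We regard $\theta$ as a point of $[-1,1]^n$, where $n\ge K^d/2$.

These potentials are even, bounded by $\varepsilon$, and have spectrum in $\{K\le|k|\le CK\}$. Hence they belong to $\mathcal F$ for small $c_0$. The Fourier coefficients of $F$ are at least $(2K)^{-d}$ on a complete residue system modulo $K$. Discrete Parseval therefore gives
$$\|\nabla\Phi^\theta-\nabla\Phi^{\theta'}\|_2\ge c\varepsilon K^{1-d/2}|\theta-\theta'|.\tag{A.2}$$
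The Bernstein and heat estimates for bounded functions with spectrum in an annulus [16, Lemmas 2.1 and 2.4] give
$$\|\nabla^re^{t\Delta}\Phi^\theta\|_\infty\le C\varepsilon K^re^{-2cK^2t},\qquad r=0,1,2.\tag{A.3}$$

For $\Phi=\Phi^\theta$, define a reference particle whose drift is switched off at time $\tau/2$:
$$dY_t=b_t(Y_t)\mathbf 1_{t\le\tau/2}\,dt+\sqrt2\,dW_t,\qquad b_t=-\nabla\Phi*\mathrm{Law}(Y_t),\qquad Y_0\sim\rho_0.$$
Let $p_\Phi(x,y)$ be the density of $Y_\tau$ given $Y_0=x$, and let $g_t$ be the kernel of $e^{t\Delta}$.

**Lemma A.1 (Reference particle).** *We have $\|b_t\|_\infty\le C\varepsilon Ke^{-cK^2t}$. Moreover, with $\Gamma=C\sqrt{\Lambda_*L}$,*
$$\Big|\log\frac{p_\Phi(x,y)+\gamma}{g_\tau(y-x')+\gamma}\Big|\le\Gamma\big(|x-x'|+C\varepsilon/K\big).\tag{A.4}$$
*The same inequality holds with $\gamma$ replaced by $0$ and $\Gamma$ by $CL$.*

**Proof.** Apply Itô's formula to $u\mapsto(e^{(t-u)\Delta}\nabla\Phi)(x-Y_u)$. By (A.3),
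$$\|b_t\|_\infty\le C\varepsilon Ke^{-2cK^2t}+C\varepsilon K^2\int_0^te^{-2cK^2(t-u)}\|b_u\|_\infty du.$$
Since $\varepsilon$ is small, Gronwall's inequality proves the first claim.

Let $u\in[\tau/2,\tau]$, and recall that $g_u(x)=(\pi/u)^{d/2}\sum_{l\in\mathbb Z^d}e^{-|x+2\pi l|^2/4u}$. Splitting the sum at $|x+2\pi l|=r$ gives
$$|\nabla g_u|\le\frac r{2u}g_u+Cu^{-(d+1)/2}e^{-r^2/8u}.$$
Take $r=2\pi\sqrt d$ and use $g_u\ge(\pi/u)^{d/2}e^{-\pi^2d/4u}$. This gives $|\nabla g_u|\le CLg_u$. Taking instead $r=C\sqrt{\tau\Lambda}$ gives $|\nabla g_u|\le C\sqrt{\Lambda L}(g_u+\gamma)$. Thus
$$|\nabla g_u|\le\Gamma(g_u+\gamma).$$

For $0\le u\le\tau/2$, the function $h(u)=\mathbb E[g_{\tau-u}(y-Y_u)\mid Y_0=x]+\gamma$ satisfies $|h'|\le\Gamma\|b_u\|_\infty h$, by Itô's formula. Its endpoint values are $g_\tau(y-x)+\gamma$ and $p_\Phi(x,y)+\gamma$. Since $\int\|b_u\|_\infty du\le C\varepsilon/K$ and $\log(g_\tau+\gamma)$ is $\Gamma$-Lipschitz, (A.4) follows. The last claim follows in the same way from $|\nabla g_u|\le CLg_u$. ∎

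### A.2 Reduction to independent particles

Let $P_\Phi$ be the law of the labeled snapshots of one ensemble. Let $Q_\Phi$ be the corresponding law for $N$ independent copies of $Y$. A direct path-space comparison gives a divergence of order $(\varepsilon K)^2$. At fixed $L$, the next proposition gains the factor $K^{-2}$ needed for the exact rate in $M$.

**Proposition A.2.** $\chi^2(P_\Phi\|Q_\Phi)\le CL\varepsilon^2$.

**Proof.** Work under the path law of independent copies $X^1,\dots,X^N$ of $Y$. Let $\mathcal G$ be generated by their snapshots.

*Step 1: linearizing the likelihood ratio.* The true drift minus the reference drift is
$$e_t^i=\xi_t^i+b_t(X_t^i)\mathbf 1_{t>\tau/2},\qquad \xi_t^i=-\frac1N\sum_{j\ne i}\nabla\Phi(X_t^i-X_t^j)-b_t(X_t^i).$$
By Lemma A.1 and (A.1), $\|b_t\|_\infty\le C\varepsilon N^{-1/2}$ for $t>\tau/2$. Given $X_t^i$, the vector $N\xi_t^i$ is a sum of $N-1$ independent centered vectors and one constant vector, all bounded by $C\varepsilon K$. Hoeffding's inequality, followed by Jensen's inequality over $i$, gives
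$$\mathbb E\exp\big(c|e_t|^2/(\varepsilon K)^2\big)\le2,\qquad |e_t|^2=\sum_i|e_t^i|^2.$$

Put $S_t=2^{-1/2}\sum_i\int_0^te^i\cdot dW^i$. The path likelihood ratio is $Z_t=\exp(S_t-\langle S\rangle_t/2)$. Cauchy–Schwarz and Jensen's inequality in time give
$$\mathbb EZ_t^8\le\big(\mathbb Ee^{120\langle S\rangle_T}\big)^{1/2}\le2,$$
since $\varepsilon K$ is small. From $dZ=Z\,dS$ and Burkholder's inequality, $\|Z_t-1\|_4\le C\varepsilon K$. Consequently,
$$\|Z_T-1-S_T\|_2=\Big\|\int_0^T(Z-1)\,dS\Big\|_2\le C(\varepsilon K)^2\le C\varepsilon,$$
where we used $s\ge2$. Since $dP_\Phi/dQ_\Phi=\mathbb E[Z_T\mid\mathcal G]$, it remains to show that $\|\mathbb E[S_T\mid\mathcal G]\|_2\le C\varepsilon\sqrt L$.

*Step 2: reduction to two particles.* The term $b_t\mathbf 1_{t>\tau/2}$ contributes at most $C\varepsilon$ in $L^2$. Define
$$I_{ij}=\int_0^T\nabla\Phi(X^i-X^j)\cdot dW^i,\qquad J_i=\mathbb E[I_{ij}\mid X^i]=-\int_0^Tb_t(X_t^i)\cdot dW_t^i,$$
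where the conditioning is on the whole path. Then
$$\sum_i\int_0^T\xi^i\cdot dW^i=-\frac1N\sum_{i\ne j}(I_{ij}-J_i)+\frac1N\sum_iJ_i.$$
The variable $I_{ij}-J_i$ is centered given either of its two paths. Thus the variables $\mathbb E[I_{ij}-J_i\mid\mathcal G]$ are orthogonal for distinct unordered pairs $\{i,j\}$. Also, $\mathbb E[J_i\mid\mathcal G]$ is the conditional expectation of $\mathbb E[I_{ij}\mid\mathcal G]$ given the snapshots of particle $i$. Therefore
$$\|\mathbb E[S_T\mid\mathcal G]\|_2\le C\varepsilon+C\|\mathbb E[I_{12}\mid\mathcal G]\|_2.$$

We may now discard all other particles. Put $I=\int_0^T\nabla\Phi(X^1-X^2)\cdot dX^1$, so that $|I-\sqrt2I_{12}|\le C\varepsilon^2$. Let $\mathbb P^0$ be the law of two driftless particles with the same initial law. Let $\zeta$ be its density with respect to the present law, and set $H=\mathbb E^0[I\mid\mathcal G]$.

Since $\int\|b_t\|_\infty^2dt\le C\varepsilon^2$, we have $\|\zeta-1\|_4\le C\varepsilon$. Moreover, $\mathbb E[I\zeta\mid\mathcal G]=\mathbb E[H\zeta\mid\mathcal G]$ and $\|I\|_4\le C\varepsilon K$. Hence
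$$\|\mathbb E[I\mid\mathcal G]\|_2\le\|I\|_4\|\zeta-1\|_4+\|H\zeta\|_2\le C\varepsilon+C\|H\|_{L^4(\mathbb P^0)}.$$
The last step uses $\mathbb E[H^2\zeta^2]\le(\mathbb E^0H^4)^{1/2}(\mathbb E\zeta^3)^{1/2}$.

*Step 3: Brownian bridges.* Lift the two paths to $\mathbb R^d$ and condition on the lifted snapshots. This can only increase the norm of $H$. Under $\mathbb P^0$, the increments of $D=X^1-X^2$ and $U=X^1+X^2$ are independent Brownian motions with generator $2\Delta$. By Itô's formula, the contribution of $[t_\ell,t_{\ell+1}]$ to $I$ is
$$\frac12\big[\Phi(D_{t_{\ell+1}})-\Phi(D_{t_\ell})\big]-\int_{t_\ell}^{t_{\ell+1}}\Delta\Phi(D_t)\,dt+\frac12\int_{t_\ell}^{t_{\ell+1}}\nabla\Phi(D_t)\cdot dU_t.$$

Given the snapshots, $D_{t_\ell+u}$ is Gaussian with covariance $4u(\tau-u)\tau^{-1}\mathrm{Id}$. By (A.3), the conditional mean of $\nabla^r\Phi(D_{t_\ell+u})$ has size at most $C\varepsilon K^re^{-cK^2\min(u,\tau-u)}$. Its integral in $u$ is thus at most $C\varepsilon K^{r-2}$. In the last term, conditioning replaces $dU_t$ by $\tau^{-1}(U_{t_{\ell+1}}-U_{t_\ell})dt$.

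The conditional mean $H_\ell$ of the displayed contribution therefore satisfies
$$|H_\ell|\le C\varepsilon\Big(1+\frac{|U_{t_{\ell+1}}-U_{t_\ell}|}{K\tau}\Big),\qquad\text{so}\qquad\|H_\ell\|_4\le C\varepsilon.$$
The $H_\ell$ are martingale differences for the snapshot filtration. Burkholder's inequality gives $\|H\|_4\le C\varepsilon\sqrt L$. ∎

### A.3 Potentials with matching marginals

We use the Gaussian waist inequality ([13]; see [14, Theorem 1.1]). For $1\le m\le n$, every continuous map $\mathbb R^n\to\mathbb R^m$ has a fiber with the following property. For every $r>0$, the standard Gaussian measure of its $r$-neighborhood is at least that of the centered ball of radius $r$ in $\mathbb R^m$.

**Lemma A.3 (A packing in one fiber).** *If $1\le m\le n/1250$, every continuous map $[-1,1]^n\to\mathbb R^m$ has a fiber containing at least $e^n$ points at mutual distances at least $\sqrt n/25$.*

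**Proof.** The coordinatewise monotone map from the Gaussian measure to the uniform measure on the cube is $1$-Lipschitz. Compose with this map and take $r=\sqrt n/25$. Since $r^2\ge2m$, Markov's inequality shows that some fiber has an $r$-neighborhood of uniform measure at least $1/2$.

The balls of radius $2r$ around a maximal $r$-separated subset of this fiber cover that neighborhood. Each ball has uniform measure at most $(\sqrt{2\pi e}/25)^n\le6^{-n}$. The subset therefore has at least $6^n/2\ge e^n$ points. ∎

Partition the torus into at most $C\Gamma^d$ cubes of diameter at most $1/(100\Gamma)$, and discard those with zero $\rho_0$-mass. For each remaining cell $A$, put
$$\bar p_{\Phi,A}(y)=\int p_\Phi(x,y)\,\rho_0(dx\mid A).$$

**Lemma A.4 (Matching marginals).** *If $K\ge C\Lambda_*\sqrt{\Lambda L}$ with $C$ large, there is a set $\mathcal S$ of at least $e^n$ potentials $\Phi^\theta$ such that, for distinct $\Phi,\Psi\in\mathcal S$,*
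$$\|\nabla\Phi-\nabla\Psi\|_2\ge c\varepsilon K,\qquad\max_A\|\bar p_{\Phi,A}-\bar p_{\Psi,A}\|_\infty\le\gamma^2.$$

**Proof.** Put $t=\tau/4$. Let $\mathcal Z$ be the uniform grid with $B=\lceil C\sqrt{\Lambda L}\rceil$ points per side. The Euclidean heat kernels satisfy
$$\mathsf g_t(y-z)\,\mathsf g_t(z-x)=\mathsf g_{2t}(y-x)\,\mathsf g_{t/2}\big(z-(x+y)/2\big).$$
Poisson summation in $z$, followed by periodization, yields
$$\Big|B^{-d}\sum_{z\in\mathcal Z}g_t(y-z)g_t(z-x)-g_{2t}(y-x)\Big|\le g_{2t}(y-x)\sum_{l\ne0}e^{-tB^2|l|^2/2}\le\gamma^3.\tag{A.5}$$
Integrating in $x$ also shows that $B^{-d}\sum_zg_t(y-z)\le2$.

Define $f_{A,z}(\theta)=\mathbb E[g_t(z-Y_{\tau/2})\mid Y_0\in A]$. Since the drift vanishes after time $\tau/2$, (A.5) implies
$$\Big|\bar p_{\Phi^\theta,A}(y)-B^{-d}\sum_zg_t(y-z)f_{A,z}(\theta)\Big|\le\gamma^3.$$

The displacement due to the drift is at most $C\varepsilon/K\le C\sqrt\tau$. Gaussian tail bounds thus give $0\le f_{A,z}\le\gamma^3$ whenever $\mathrm{dist}(z,A)>C\sqrt{\tau\Lambda}$. The number of remaining pairs $(A,z)$ is at most
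$$C\Gamma^d\big(B\min\{1,\sqrt{\tau\Lambda}\}\big)^d\le C\big(\Lambda_*\sqrt{\Lambda L}\big)^d\le n/1250.$$

Each $f_{A,z}$ is continuous in $\theta$, by coupling with the same Brownian motion and applying Gronwall's inequality. Apply Lemma A.3 to the remaining coordinates $f_{A,z}$. On the resulting fiber, the marginals differ by at most $4\gamma^3\le\gamma^2$. The separation follows from (A.2). ∎

### A.4 Stability of unpaired samples

We use Barvinok's theorem [11]: a complex square matrix whose entries are all within $0.195$ of $1$ has a nonzero permanent.

**Lemma A.5.** *Let $\mu,\nu$ be probability measures. Let $a_0(x,y)$ and $a_1(x,y)$ be real kernels with mean zero in each variable separately, such that*
$$\|a_0\|_\infty\le1/12,\qquad\|a_1-a_0\|_\infty\le r\le1/200.$$
*Let $\Pi_j$ be the law of $n$ independent pairs drawn from $(1+a_j)\,\mu\otimes\nu$, after a uniformly random permutation of the second coordinates. Then $\chi^2(\Pi_1\|\Pi_0)\le Cr^2$ for every $n$, with an absolute constant $C$.*

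**Proof.** Assume $r>0$ and put $\varrho=12r\le1/16$. For complex $|z|\le1$, define
$$a^z=a_0+\frac z\varrho(a_1-a_0),\qquad f_z=\frac1{n!}\operatorname{per}\big(1+a^z(x_i,y_j)\big)_{i,j\le n}.$$
Then $|a^z|\le1/6$. The functions $f_0$ and $f_\varrho$ are the densities of $\Pi_0$ and $\Pi_1$ with respect to $\mu^{\otimes n}\otimes\nu^{\otimes n}$.

*Step 1: second moment.* This is the cycle computation of [8]. The kernel
$$B(x,x')=\int a^z(x,y)\overline{a^z(x',y)}\,\nu(dy)$$
defines a positive semidefinite operator that annihilates constants and has trace at most $1/36$. Expand $|f_z|^2$ and integrate, first in the $y_j$ and then in the $x_i$. With $\pi$ a uniform permutation, this gives
$$\int|f_z|^2=\mathbb E_\pi\prod_{\text{cycles }\mathsf c\text{ of }\pi}\big(1+\operatorname{tr}B^{|\mathsf c|}\big)\le\mathbb E_\pi\sum_{S:\,\pi(S)=S}36^{-|S|}=\sum_{m=0}^n36^{-m}\le2.$$
The last equality holds because a given set of size $m$ is invariant with probability $\binom nm^{-1}$.

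*Step 2: harmonic interpolation.* Fix the sample points. By Barvinok's theorem, $\log|f_z|$ is harmonic near the closed unit disc. The Poisson kernel $\mathsf P_\varrho(\omega)$ at the point $\varrho$ satisfies $|\mathsf P_\varrho-1|\le4\varrho$. Hence, for $p=\pm1/(4\varrho)$, the weight $1+p(\mathsf P_\varrho-1)$ takes values in $[0,2]$ and has mean one on the circle.

Put $\lambda=\log(f_\varrho/f_0)$. Poisson's formula and Jensen's inequality give
$$f_0e^{p\lambda}=\exp\int_0^{2\pi}\big(1+p(\mathsf P_\varrho-1)\big)\log|f_{e^{i\omega}}|\,\frac{d\omega}{2\pi}\le2\int_0^{2\pi}|f_{e^{i\omega}}|\,\frac{d\omega}{2\pi}.$$
Integrating over the sample and using Step 1, we obtain $\mathbb E_{\Pi_0}e^{|\lambda|/(4\varrho)}\le6$. Finally, since $\varrho\le1/16$,
$$(e^\lambda-1)^2\le\lambda^2e^{2|\lambda|}\le128\varrho^2e^{|\lambda|/(4\varrho)}.$$
Thus $\chi^2(\Pi_1\|\Pi_0)\le768\varrho^2$. ∎

### A.5 Proof of the main lower bound

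We use two standard facts. First, the variational formula for relative entropy gives
$$\mathrm{KL}(P\|Q')\le2\,\mathrm{KL}(P\|Q)+\log\big(1+\chi^2(Q\|Q')\big).\tag{A.6}$$
Second, suppose that at least $e^n$ hypotheses, with $n\ge4$, have relative entropy at most $n/4$ with respect to a common law. Then Fano's inequality shows that every test has maximal error probability at least $1/2$.

**Proof of Theorem 4.1.** Take $K=\lceil C_0K_*\rceil$ with $C_0$ large. Then (A.1) and Lemma A.4 apply, and $\Gamma\le CK/C_0$. Fix $\Psi\in\mathcal S$.

*Step 1: making the marginals equal.* For $\Phi\in\mathcal S$ and $x\in A$, define
$$q_\Phi(x,y)=\frac{p_\Phi(x,y)+\gamma+\bar p_{\Psi,A}(y)-\bar p_{\Phi,A}(y)}{1+\gamma}.$$
This is a transition density, and $q_\Phi\ge p_\Phi/(1+\gamma)$. Its average under $\rho_0(\cdot\mid A)$ is
$$\nu_A=(\bar p_{\Psi,A}+\gamma)/(1+\gamma),$$
which does not depend on $\Phi$.

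Let $\widetilde Q_\Phi$ be obtained from $Q_\Phi$ by using $q_\Phi$ for each particle's first transition. The later transitions remain Brownian. Since $Q_\Phi\le(1+\gamma)^N\widetilde Q_\Phi$, Proposition A.2 gives
$$\mathrm{KL}(P_\Phi\|\widetilde Q_\Phi)\le CL\varepsilon^2+N\gamma.$$

*Step 2: removing the labels.* On $A\times\mathbb T^d$, put $a_\Phi=q_\Phi/\nu_A-1$. This kernel is centered in each variable, under $\rho_0(\cdot\mid A)$ and $\nu_A(y)dy$ respectively. By (A.4), the size of the cells and Lemma A.4,
$$\|a_\Psi\|_\infty\le1/12,\qquad\|a_\Phi-a_\Psi\|_\infty\le C\Gamma\varepsilon/K+\gamma\le1/200.$$

Consider the following data: all initial positions and, for each cell, the positions at time $\tau$ of the particles that started there, in random order. The assignment of particles to cells has a law independent of $\Phi$. Given this assignment, the cells are independent under $\widetilde Q_\Phi$, and Lemma A.5 applies to each of them.

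Under $\widetilde Q_\Phi$, all unlabeled snapshots can be generated from these data without knowing $\Phi$, because the later Brownian transitions commute with permutations. Let a superscript $u$ denote the law of the unlabeled data. Data processing gives
$$\log\big(1+\chi^2(\widetilde Q^u_\Phi\|\widetilde Q^u_\Psi)\big)\le C\Gamma^d(\varepsilon^2+\gamma^2).$$

*Step 3: Fano's inequality.* Combine the two steps using (A.6). Since $\Gamma\le CL$, $MN\gamma\le1$ and $ML^d\le K^{2s+d}$,
$$M\,\mathrm{KL}(P^u_\Phi\|\widetilde Q^u_\Psi)\le CML^d\varepsilon^2+2+C\Gamma^d\le C(c_0^2+C_0^{-d})K^d\le n/4.$$
The gradients of the potentials in $\mathcal S$ are $c\varepsilon K$-separated. Hence $\mathrm{Err}_{\rm unl}(\rho_0)\ge c\varepsilon K$, which is of order $K_*^{-(s-1)}$. ∎

**Proof of the lower bounds in Theorem 4.4 and Corollary 4.5.** For fixed $L$, we have $K_*\le C_L\max\{\sqrt{\log N},M^{1/(2s+d)}\}$. This gives the lower bound in (4.1). In Corollary 4.5, $K_*\le C(\log N)^{3/2}\sqrt L$, because $d/(2s+d)<1/2$.

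For (4.2), let the constants depend on $L$. Take $K=\lceil C_0(MN)^{1/(2s+2+d)}\rceil$, which satisfies (A.1) for large $C_0$. Lemma A.3, applied to a constant map, gives at least $e^n$ potentials whose gradients are $c\varepsilon K$-separated.

By the last claim of Lemma A.1, $|p_\Phi(x,y)/g_\tau(y-x)-1|\le C\varepsilon/K$. Let $Q_0$ be the snapshot law of driftless particles. Proposition A.2 and (A.6) yield
$$M\,\mathrm{KL}(P_\Phi\|Q_0)\le CM\varepsilon^2+CMN\varepsilon^2/K^2\le Cc_0^2K^d.$$
Here we used $K^{2s+d}\ge(MN)^{1/2}\ge M$. Fano's inequality gives the lower bound in (4.2), for every $\rho_0$. ∎

## Appendix B. Proofs of the upper bounds

Put $\kappa=\sum_j|j||\Phi_j|\le CR$, and take $R$ small enough that $\kappa\le1/4$. The constants in this appendix are uniform for $R\le1$.

### B.1 Empirical Fourier modes

For a measurable function $\chi$ with $|\chi|\le1$, define
$$y_k(t)=\frac1N\sum_i\chi(X_0^i)e^{-ik\cdot X_t^i},\qquad\bar y_k(t)=\mathbb E\big[\chi(\bar X_0)e^{-ik\cdot\bar X_t}\big].$$
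When $\chi=1$, write these as $z_k(t)$ and $\rho_k(t)$. Itô's formula gives
$$dy_k=-|k|^2y_k\,dt-\sum_j(k\cdot j)\Phi_jz_jy_{k-j}\,dt+dm_k.\tag{B.1}$$
Here $m_k$ is a martingale with $d\langle m_k,\overline{m_k}\rangle\le2|k|^2N^{-1}dt$, with equality when $\chi=1$. The means $\bar y_k$ satisfy the same equation, with $\rho_j$ in place of $z_j$ and no martingale.

**Lemma B.1.** *Uniformly in $\chi,k,t$, we have $\|y_k-\bar y_k\|_8\le CN^{-1/2}$ and $|\mathbb Ey_k-\bar y_k|\le C/N$.*

**Proof.** Let $e$ and $e'$ be the suprema of the two quantities. Both are finite, because all modes are bounded by one. Apply Duhamel's formula to (B.1). The initial error and the stochastic convolution are $O(N^{-1/2})$ in $L^8$. Hence $e\le CN^{-1/2}+2\kappa e$.

Taking expectations removes those two terms. Expanding $z_jy_{k-j}$ around $\rho_j\bar y_{k-j}$ then gives $e'\le\kappa(2e'+e^2)$. Both claims follow. ∎

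### B.2 Unlabeled data

Let $\rho_0=(1-\eta)dx+\eta\delta_0$. Duhamel's formula shows that $A=\sup_{k\ne0,\,t}|\rho_k(t)|$ satisfies $A\le\eta+\kappa A$. By Lemma B.1, $\|z_k\|_8\le C(\eta+N^{-1/2})$ for $k\ne0$.

Set $\lambda_k=|k|^2(1+\Phi_k)$. Moving the term $j=k$ of (B.1) into the linear part gives, for $k\ne0$,
$$z_k(t)=e^{-\lambda_kt}z_k(0)+\int_0^te^{-\lambda_k(t-u)}dm_k(u)+r_k(t),\qquad\|r_k(t)\|_4\le C(\eta^2+N^{-1}).\tag{B.2}$$

**Relaxation estimator.** For $\eta=N^{-1/4}$, (B.2) gives $\|z_k(\tau)-\eta e^{-\lambda_k\tau}\|_2\le CN^{-1/2}$. For $0<|k|\le K$ and $|\varphi|\le1/2$, the derivative of $\eta e^{-|k|^2(1+\varphi)\tau}$ in $\varphi$ has modulus at least $|k|^2\tau N^{-3/8}$. Therefore
$$\mathbb E\|\nabla\widehat\Phi-\nabla\Phi\|_2^2\le C\big(K^{-2(s-1)}+K^dL^2N^{-1/4}\big),\qquad K^2=\frac{\log N}{16\tau}.$$
The second term is at most a constant times the first when $L$ is fixed. The same holds uniformly for $L\le N^{1/(8s+4d+8)}$, since then $L^{s+d/2+1}\le N^{1/8}$. This proves the logarithmic upper bound in (4.1) and the upper bound in Corollary 4.5.

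**Fluctuation estimator.** For $\eta=0$, (B.2) and Lemma B.1 give
$$N\,\mathbb E|z_k(T)|^2=G_k(\Phi_k)+O(N^{-1/2}),\qquad\mathrm{Var}\big(N|z_k(T)|^2\big)\le C.$$
On $[-1/2,1/2]$ we have $-G_k'\ge\int_0^{2T}ue^{-3u/2}du>0$. Hence $\mathbb E|\widehat\Phi_k-\Phi_k|^2\le C/M$ when $N\ge M$, and
$$\mathbb E\|\nabla\widehat\Phi-\nabla\Phi\|_2^2\le C\big(K^{d+2}/M+K^{-2(s-1)}\big)\le CM^{-2(s-1)/(2s+d)}.$$
Choosing the better of the two designs completes the proof of (4.1). ∎

### B.3 Labeled data

The constants may now depend on $\alpha$ and $c_\rho$.

**Proposition B.2 (Stability).** *Under Assumption 4.2, for small $R$ and all $\Phi,\Phi'\in\mathcal F$,*
$$\|v_q^\Phi\|_{H^{s+\alpha+1}}\le C,\qquad\sum_q\|v_q^\Phi-v_q^{\Phi'}\|_{H^{\alpha+2}}^2\asymp\|\nabla\Phi-\nabla\Phi'\|_2^2.$$

**Proof.** A prime marks a quantity associated with $\Phi'$, and $\delta$ denotes a difference, so that $\delta\Phi=\Phi-\Phi'$. Put $D=\|\nabla\delta\Phi\|_2$.

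*Step 1: the mean-field law.* For a time-dependent sequence $f$, let
$$[f]_k=\sup_t|f_k(t)|+\langle k\rangle^2\int_0^T|f_k(t)|\,dt.$$
If $\dot f_k=-|k|^2f_k+h_k$, then $[f]_k\le C\big(|f_k(0)|+\int|h_k|\big)$. Let $J_+$ and $J_-$ be the larger and smaller of $\langle j\rangle$ and $\langle k-j\rangle$. Then $J_+\ge\langle k\rangle/2$, and
$$\int_0^T|f_jg_{k-j}|\,dt\le[f]_j[g]_{k-j}J_+^{-2}.$$

For $\rho$, the source is $h_k=-\sum_j(k\cdot j)\Phi_j\rho_j\rho_{k-j}$. Since $|\rho_j|\le1$, we first get $[\rho]_k\le C\langle k\rangle$. Suppose that $[\rho]_k\le C\langle k\rangle^{-r}$ for some $r\ge-1$. Bounding the factor with the smaller index by one gives $\int|h_k|\le CR\langle k\rangle^{-r-1}$. After finitely many iterations,
$$[\rho]_k\le C\langle k\rangle^{-\alpha},\qquad\sup_t\big|\rho_k(t)-e^{-|k|^2t}\rho_k(0)\big|\le CR\langle k\rangle^{-\alpha}.\tag{B.3}$$

Let $E=\sup_k\langle k\rangle^{\alpha-1}[\delta\rho]_k$, which is finite by (B.3). The time integral of the source for $\delta\rho_k$ is at most
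$$C|k|\sum_j|j||\delta\Phi_j|J_+^{-2-\alpha}J_-^{-\alpha}+CE|k|\sum_j|j||\Phi_j'|J_+^{-1-\alpha}\le C\langle k\rangle^{1-\alpha}(D+RE).$$
For the first sum we used Cauchy–Schwarz and $\sum_jJ_-^{-4-2\alpha}\le C$, which holds because $4+2\alpha>d$. Thus $E\le CD$ for small $R$.

*Step 2: the drift.* Define
$$|f|_r^2=\sum_k\langle k\rangle^{2r}\sup_t|f_k(t)|^2,\qquad r_*=s+\alpha-1>d/2.$$
The mean-field drift has coefficients $b_j=-ij\Phi_j\rho_j$. Set $\beta_j(t)=-ij\,\delta\Phi_j\,\rho_j(0)e^{-|j|^2t}$. By Step 1,
$$\sup_t|\delta b_j-\beta_j|\le C|j|^{-\alpha}\big(R|j||\delta\Phi_j|+D|j|^2|\Phi'_j|\big).$$
Consequently,
$$|b|_{r_*}\le CR,\qquad|\delta b|_\alpha\le CD,\qquad|\delta b-\beta|_\alpha\le CRD.\tag{B.4}$$

*Step 3: the backward equation.* We have $v_q^\Phi=v(0)$, where $\partial_tv+\Delta v+b\cdot\nabla v=0$ and $v(T)=e^{iq\cdot x}$. Equivalently,
$$v=v^0+\mathcal B(b,v),\qquad v^0(t)=e^{-(T-t)}e^{iq\cdot x},\qquad\mathcal B(b,v)(t)=\int_t^Te^{(u-t)\Delta}(b\cdot\nabla v)(u)\,du.$$
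The time integral gains a factor $C\langle k\rangle^{-2}$. Apply the Sobolev product inequality to the sequences of suprema. For $0\le r\le r_*$, this gives
$$|\mathcal B(b,v)|_{r+2}\le C\min\big\{|b|_r|v|_{r_*+1},\ |b|_{r_*}|v|_{r+1}\big\}.$$
For small $R$, the Neumann series thus converges to a classical solution, and $|v-v^0|_{r_*+2}\le CR$. This proves the first claim.

Next, $\delta v=\mathcal B(\delta b,v)+\mathcal B(b',\delta v)$. By (B.4), we obtain first $|\delta v|_{\alpha+2}\le CD$ and then
$$|\delta v-\mathcal B(\beta,v^0)|_{\alpha+2}\le CRD.$$
At time zero, the coefficient of $\mathcal B(\beta,v^0)$ at frequency $j+q$ is
$$(j\cdot q)\,\delta\Phi_j\,\rho_j(0)\int_0^Te^{-(|j+q|^2+|j|^2)u-(T-u)}du.$$
For $j\ne0$, its modulus is at least $c|j\cdot q||\delta\Phi_j||j|^{-\alpha-2}$. Since $\langle j+q\rangle\ge|j|/2$, summing over $j$ and the coordinate vectors $q$ gives
$$\sum_q\|\mathcal B(\beta,v^0)(0)\|_{H^{\alpha+2}}^2\ge cD^2.$$
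For small $R$, the remainder $CRD$ can be absorbed, which proves the second claim. ∎

**Proof of Theorem 4.3.** Assumption 4.2 gives $0\le w\le c_\rho^{-1}$. Apply Lemma B.1 to the mode $y_{-q}(T)$ with $\chi(x)=c_\rho w(x)e^{-ik\cdot x}$. Each retained coefficient of $\widehat v_q$ estimates that of $v_q^\Phi$ with mean squared error at most
$$C\big((MN)^{-1}+N^{-2}\big)\le C(MN)^{-1},$$
since $N\ge M$. By Proposition B.2, the minimum distance estimator satisfies
$$\mathbb E\|\nabla\widehat\Phi-\nabla\Phi\|_2^2\le C\sum_q\mathbb E\|\widehat v_q-v_q^\Phi\|_{H^{\alpha+2}}^2\le C\Big(\frac{K^{2\alpha+4+d}}{MN}+K^{-2(s-1)}\Big).$$
The choice of $K$ in Section 3.2 proves the theorem. Taking $\rho_0=\frac12(dx+\delta_0)$ and $\alpha=0$ gives the upper bound in (4.2). ∎

## References

1. V. Wei and F. Lu. Learning interacting particle systems from unlabeled data. arXiv:2604.02581.
2. X. Wang, I. Seroussi and F. Lu. Optimal minimax rate of learning nonlocal interaction kernels. arXiv:2311.16852.
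3. L. Della Maestra and M. Hoffmann. Nonparametric estimation for interacting particle systems: McKean–Vlasov models. *Probab. Theory Related Fields* 182, 2022.
4. D. Belomestny, V. Pilipauskaitė and M. Podolskij. Semiparametric estimation of McKean–Vlasov SDEs. *Ann. Inst. Henri Poincaré Probab. Stat.* 59, 2023.
5. C. Amorino, D. Belomestny, V. Pilipauskaitė, M. Podolskij and S.-Y. Zhou. Polynomial rates via deconvolution for nonparametric estimation in McKean–Vlasov SDEs. arXiv:2401.04667.
6. R. Nickl, G. A. Pavliotis and K. Ray. Bayesian nonparametric inference in McKean–Vlasov models. *Ann. Statist.* 53, 2025.
7. S. Yi, S. Balakrishnan and G. Mena. Minimax estimation of velocity fields from snapshots and trajectories. arXiv:2612.36014.
8. Z. Bai and T. Hsing. The broken sample problem. *Probab. Theory Related Fields* 131, 2005.
9. S. Jiao, Y. Wu and J. Xu. The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.
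10. Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.
11. A. Barvinok. Computing the permanent of (some) complex matrices. *Found. Comput. Math.* 16, 2016.
12. N. Mandache. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems* 17, 2001.
13. M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.* 13, 2003.
14. B. Klartag. Convex geometry and waist inequalities. *Geom. Funct. Anal.* 27, 2017.
15. A.-S. Sznitman. Nonlinear reflecting diffusion process, and the propagation of chaos and fluctuations associated. *J. Funct. Anal.* 56, 1984.
16. H. Bahouri, J.-Y. Chemin and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations.* Springer, 2011.
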